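# How sparse can an approximate Cholesky factor be? Sharp exponents for Gaussian crossed effects models on random balanced designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested multilevel models with Gaussian likelihood can be sampled at linear cost through a sparse Cholesky factor. We determine how far this extends to crossed effects models when the factor need only approximate the posterior, and its ordering, sparsity pattern and entries are all chosen optimally. We consider Gaussian models with known variances and uniformly random balanced designs, with $n$ observations, $K$ factors and a fixed number, at least $2K-1$, of observations per level. For $K\ge3$ we require the factors to have equal sizes and variances.

We compute an explicit constant $\kappa>0$ such that the smallest Kullback–Leibler error attainable with $n^{1+\sigma}$ non-zero entries is $n^{1-\kappa\sigma+o(1)}$, for $0<\sigma<\min\{1,1/\kappa\}$. For any fixed accuracy in total variation, $n^{1+\min\{1,1/\kappa\}+o(1)}$ entries are necessary and sufficient. With two factors this exponent lies strictly between 1 and 2. With more factors it equals 2 exactly when the variance of the effects reaches an explicit threshold. No balanced design with the same parameters has a larger exponent, and every well-connected two-factor balanced design has an exponent above 1.

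## 1 Motivation and objectives

Papaspiliopoulos, Stumpf-Fétizon and Zanella [1] call a sampler *scalable* when its cost is linear in the number $n$ of observations and the number $p$ of parameters. They reach this goal by two routes. In nested models the dependence graph is a tree, and a suitable ordering gives an exact Cholesky factor with $O(p)$ entries. In crossed models they use collapsed Gibbs sampling, which they prove scalable on random balanced two-factor designs.

Their discussion raises the question of how effective *approximate* sparse linear algebra can be for crossed models. There are reasons for optimism. With a bounded number of observations per level, the posterior precision is well conditioned once the intercept is rescaled. A random design is also locally a tree, which is where exact elimination is cheapest. In spatial statistics, approximation is known to reduce the size of the factor to nearly linear [2].

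We show that approximation does not give scalability here, and we find the exact polynomial cost. For example, take a random design with two factors, five observations per level and all variances equal. Any factor that gives a sample within total variation distance $0.99$ of the posterior has about $n^{1.72}$ entries. The same exponent suffices for distance $0.01$. With a third such factor the exponent becomes 2.

Section 2 introduces the model, and Section 2.1 the class of approximations. Section 2.2 states the results, first for random and then for deterministic designs. Section 2.3 compares them with earlier work, and Section 3 discusses their scope. All proofs are in Appendix A.

## 2 Crossed effects models

There are $K\geq 2$ factors. Factor $k$ has $p_k$ levels, $p=\sum_kp_k$, and observation $j$ has level $i_k[j]$ on factor $k$. We use the Gaussian model analysed in [1], with a flat prior on the intercept $a^{(0)}$ and independent effects:

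$$
a_i^{(k)}\sim\mathcal N(0,\tau_k^{-1}),\qquad 
y_j\mid a\sim\mathcal N\Big(a^{(0)}+\sum_{k=1}^Ka^{(k)}_{i_k[j]},\ \tau^{-1}\Big),\quad j=1,\dots,n .
$$

The precisions are known. We write $\pi$ for the posterior of $a\in\mathbb R^{p+1}$, and set $\alpha_k=\tau_k/\tau$.

A design is *balanced* if each level of factor $k$ occurs in $d_k=n/p_k$ observations. A *random design* is drawn uniformly from the balanced designs with at most one observation in each cell of the contingency table. For $K=2$ this is the ensemble of [1, Theorem 2]. All results use the following assumption.

**(A)** The design is balanced and $d_k\ge2K-1$ for all $k$. If $K\ge3$, then $d_1=\dots=d_K=d$ and $\tau_1=\dots=\tau_K$. The quantities $K,d_k,\tau,\tau_k$ stay fixed as $n\to\infty$.

With two factors, (A) allows any $d_1,d_2\ge3$ and any positive precisions.

### 2.1 Computational strategy

An approximate sparse linear algebra sampler orders the $p+1$ parameters and chooses a vector $\mu$ and a lower-triangular matrix $L$ with positive diagonal. It returns $\mu+L^{-\mathsf T}z$ for a standard Gaussian vector $z$. The output has law $\nu=\mathcal N(\mu,(LL^{\mathsf T})^{-1})$. Incomplete Cholesky factorisations and Vecchia approximations [2, 3] have this form.

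**Definition 1.** The *size* of such a sampler is the number of non-zero entries of $L$. Optimising over the ordering, $\mu$ and $L$, we set

$$
\mathcal E(s)=\inf\{\mathrm{KL}(\pi\,\|\,\nu):\ \text{size}\le s\},\qquad
\mathrm{Size}(\epsilon)=\min\{\text{size}:\ \|\pi-\nu\|_{\rm TV}\le\epsilon\}.
$$

The size measures both storage and the work of one backward substitution. We charge nothing for finding the ordering or computing $L$, so our lower bounds hold however this is done.

### 2.2 Theoretical analysis

#### 2.2.1 The exponent

The answer is expressed through the infinite tree that a random design resembles locally. Let $(x_1,x_2)$ be the smallest positive solution of

$$
\frac1{x_1}=\alpha_1+\frac{d_1-1}{1+(K-1)x_2},\qquad
\frac1{x_2}=\alpha_2+\frac{d_2-1}{1+(K-1)x_1}.\tag{1}
$$

It is the increasing limit of the iterates $(x_1^{(h)},x_2^{(h)})$ of these equations, started from $(0,0)$. For $K\ge3$ we have $x_1=x_2$, and we give $x_k$ and $x_k^{(h)}$ the same values for every $k$.

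**Definition 2.** Set $\theta_k=x_k/(1+(K-1)x_k)$ and

$$
\theta=\sqrt{\theta_1\theta_2},\qquad b=(K-1)\sqrt{(d_1-1)(d_2-1)},\qquad \kappa=\frac{\log\{1/(b\theta^2)\}}{\log b}.
$$

On the tree, about $b^r$ levels lie at distance $r$ from a given level, and their correlations with it have magnitude about $\theta^r$.

**Proposition 1.** *Under (A), $\kappa>0$. If $K=2$, then $\kappa>1$. If $K\ge3$, then $\kappa\le1$ if and only if $\tau_1/\tau\le(K-2)(d-2)$.*

#### 2.2.2 Random designs

For a random quantity, "$X=n^{c+o(1)}$ asymptotically almost surely (a.a.s.)" means that $\log X/\log n\to c$ in probability.

**Theorem 1.** *Assume (A) and a random design. For every fixed $0<\sigma<\min\{1,1/\kappa\}$,*

$$
\mathcal E(n^{1+\sigma})=n^{1-\kappa\sigma+o(1)}\quad\text{a.a.s.}
$$

*The upper bound holds for all $0<\sigma<1$, and it can be attained under every ordering that places the intercept last.*

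A diagonal $L$ already achieves error $O(n)$. Factors of size $n^{1+o(1)}$ therefore gain nothing over it in the exponent. The ordering of the levels, which is decisive in nested models, also has no effect on the exponent.

**Corollary 1.** *Assume (A) and a random design. For every fixed $0<\epsilon<1$,*

$$
\mathrm{Size}(\epsilon)=n^{1+\min\{1,1/\kappa\}+o(1)}\quad\text{a.a.s.}
$$

*For $K=2$ the exponent lies in $(1,2)$. For $K\geq3$ it equals 2 if $\tau_1/\tau\le(K-2)(d-2)$, and lies in $(1,2)$ otherwise.*

When $K=2$, $d_1=d_2=d$ and $\tau_1=\tau_2=\tau$, the number $\theta$ is the smaller root of $(d-1)\theta^2-(d+1)\theta+1=0$. This gives the following exponents. In each case the collapsed Gibbs sampler has cost $O(n)$, by [1, Theorem 1].

| Observations per level $d$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| Exponent of $\mathrm{Size}(\epsilon)$ | 1.39 | 1.72 | 1.90 | 1.96 |

The lower bound in Theorem 1 has two further consequences. First, its proof does not use that $\nu$ is Gaussian. It covers every Bayesian network on the $p+1$ parameters with at most $n^{1+\sigma}$ edges.

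Second, using $\nu$ as an independence Metropolis–Hastings proposal does not repair the error. That chain leaves a state $a$ with probability at most $\nu(a)/\pi(a)$. Its relaxation time is therefore at least

$$\sup\pi/\nu\ \ge\ \exp\{\mathrm{KL}(\pi\|\nu)\}\ \ge\ \exp\{n^{1-\kappa\sigma-o(1)}\}.$$

The idea of the lower bound is to look at the set $S$ of levels eliminated last, taken to have density $\exp(-\sqrt{\log n})$. This set is large enough to account for $n^{1-o(1)}$ columns of the factor. It is also so thin that, whatever the ordering, most long walks between its points stay far from it except near their ends. Along such a walk, conditioning on $S$ is barely felt, and the corresponding Cholesky entry is essentially as large as on the unconditioned tree. There are too many such entries to keep, and they are too large to drop.

#### 2.2.3 Deterministic designs

Random designs are favourable for collapsed Gibbs sampling. For approximate factorisation they are the worst case.

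**Theorem 2.** *Assume (A) and $\kappa>1$, and fix $0<\sigma<1$. Uniformly over all balanced designs, $\mathcal E(n^{1+\sigma})\le n^{1-\kappa\sigma+o(1)}$. Consequently, under (A), for any value of $\kappa$ and any fixed $0<\epsilon<1$, the maximum of $\mathrm{Size}(\epsilon)$ over balanced designs is $n^{1+\min\{1,1/\kappa\}+o(1)}$.*

The analysis in [1] measures the connectivity of a two-factor design by an auxiliary relaxation time $T_{\rm aux}$. It equals $(1-\lambda_0^2)^{-1}$, where $\lambda_0$ is the maximal correlation between the two levels of a uniformly chosen observation. Bounded $T_{\rm aux}$ guarantees that collapsed Gibbs sampling is scalable. The same condition rules out scalable approximate factorisation.

**Theorem 3.** *Assume (A) and $K=2$, and fix $T<\infty$. There is $C_0\geq1$, depending only on $T$ and the constants in (A), with the following property. For every fixed $0<\sigma<1/C_0$ and $0<\epsilon<1$, uniformly over balanced designs with $T_{\rm aux}\le T$,*

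$$
\mathcal E(n^{1+\sigma})\ge n^{1-C_0\sigma-o(1)}\qquad\text{and}\qquad \mathrm{Size}(\epsilon)\ge n^{1+1/C_0-o(1)} .
$$

### 2.3 Related literature and alternative approaches

The closest work on these models is by Pandolfi, Papaspiliopoulos and Zanella [4]. They exhibit a sparse two-factor design whose exact factor has order $p^2$ entries, and they observe dense exact factors numerically on random designs. For general sparse matrices, exact fill is described by paths through previously eliminated vertices [5], and most sparse graphs have quadratic fill under every ordering [6]. These results count entries regardless of their magnitude, so they do not constrain approximations. Corollary 1 shows that approximation does change the exponent when $K=2$. Our lower bound is a quantitative version of the path description in [5].

Schäfer, Katzfuss and Owhadi [2] show that the Vecchia approximation minimises $\mathrm{KL}(\pi\|\nu)$ for a given pattern. For Green's functions of elliptic operators on Euclidean domains, they obtain small error with polylogarithmically many entries per column. Theorem 1 shows that this guarantee has no analogue on random crossed designs.

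Given the intercept, a two-factor precision matrix becomes a graph Laplacian plus a diagonal after a change of signs. For Laplacians with $O(n)$ edges, Kyng and Sachdeva [7] construct factors with relative spectral error $\delta$ and $n\delta^{-2}$ entries, up to logarithms. Spectral error $\delta$ implies Kullback–Leibler error $O(n\delta^2)$, so this corresponds to the trade-off $n^{1-\sigma+o(1)}$. It guarantees bounded error only at quadratic size. For two-factor designs satisfying (A), Theorem 2 improves the rate from 1 to $\kappa>1$, and Theorem 1 shows that $\kappa$ is the best possible.

Several tools in the proofs are standard. Unwrapping a Gaussian model onto a tree comes from the analysis of belief propagation [8]. The expansion estimate follows Pinsker's counting argument [9]. The scarcity of short cycles is used as in [10, 11].

## 3 Discussion

The division in [1] between factorisation for nested models and iteration for crossed models persists under approximation. Under (A), its cost on random designs is given exactly by Corollary 1. The obstruction is global: a finite tree can be eliminated from its leaves, whereas a well-connected design leaves long walks between the last levels under every ordering.

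The lower bounds concern samplers built from a single triangular factor. They do not restrict the use of a sparse factor as a preconditioner, nor iterative methods such as the conjugate gradient samplers of [4]. The exponents are also asymptotic, and the $o(1)$ terms in our proofs decay slowly.

Three cases remain open: non-Gaussian likelihoods, degrees growing with $n$, and three or more factors that are unequal or have $d<2K-1$. In the last case our proof that conditioning cannot slow the decay of Cholesky entries no longer applies, and the ordering might affect the exponent.

## Appendix A: Proofs

We assume (A) throughout and rescale so that $\tau=1$. The positive constants $c,C$ may change from line to line. They never depend on $n$, the ordering or the pattern. We write $\asymp$ for equality up to such constants, and set

$$
\ell=\lceil(\log n)^{1/3}\rceil,\qquad m=\lceil(\log n)^{1/2}\rceil .
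$$

Let $V$ be the set of all levels, and let $k(u)$ be the factor of $u\in V$. We write $u\in j$ if observation $j$ has level $u$. The *incidence graph* joins $u$ to $j$ whenever $u\in j$.

A *walk* of length $r$ is a non-backtracking sequence $v_0,j_1,v_1,\dots,j_r,v_r$ in this graph. Thus $v_{t-1}\ne v_t$ both belong to $j_t$, and $j_t\ne j_{t+1}$. The number of walks of length $r$ from any level is $\asymp b^r$. The distance between two levels is the length of a shortest walk joining them.

**Proof of Proposition 1.** Dropping $\alpha_1,\alpha_2$ in (1) and multiplying the resulting inequalities gives $(d_1-1)(d_2-1)\theta^2<1$. This says $b\theta<K-1$. Since $b\ge2(K-1)^2$, we get $b\theta^2<1/2$, and so $\kappa>0$.

By definition, $\kappa>1$ if and only if $b\theta<1$. This settles the case $K=2$. For $K\ge3$, equation (1) reads

$$
(d-1)\theta+\frac{\alpha_1\theta}{1-(K-1)\theta}=1 .
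$$

The left side increases with $\theta$ on $(0,1/(K-1))$. At $\theta=1/b$ it equals $\{1+\alpha_1/(d-2)\}/(K-1)$. Hence $\theta\ge1/b$ if and only if $\alpha_1\le(K-2)(d-2)$. ∎

For $K\ge3$ we also have $\theta<1/(d-1)\le1/(2K-2)$, which gives

$$
(K-1)x_1<1.\tag{2}
$$

### A.1 Reduction to the entries of the exact factor

Let $Q$ be the posterior precision of the level effects given the intercept:

$$
z^{\mathsf T}Qz=\sum_{u}\alpha_{k(u)}z_u^2+\sum_j\Big(\sum_{u\in j}z_u\Big)^2 .
$$

Its eigenvalues lie in $[c,C]$. Given an ordering, let $S_v$ be the set of levels after $v$. Let $h_v$ minimise $z^{\mathsf T}Qz$ subject to $z_v=1$ and $z=0$ on $S_v$, and put $g_v=Qh_v$.

Then $g_v$ vanishes on the levels before $v$. On $\{v\}\cup S_v$ it is the first column of the Schur complement obtained by eliminating those levels. In particular $g_v(v)\asymp1$, and $g_v/\sqrt{g_v(v)}$ is column $v$ of the Cholesky factor of $Q$.

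A *pattern* assigns to each parameter $v$ the set $P_v$ of later parameters at which column $v$ of $L$ may be non-zero. Define

$$
\Delta=\sum_{v\in V}\ \sum_{u\in S_v\setminus P_v}g_v(u)^2 .
$$

**Lemma 1.** *For any ordering and pattern, the minimum of $\mathrm{KL}(\pi\|\nu)$ is at least $c\Delta-C$. If the intercept is last and belongs to $P_v$ for every $v\in V$, the minimum is at most $C\Delta$.*

*Proof.* Multiply the intercept by $\sqrt n$. This changes neither divergences nor patterns. The full precision $\bar Q$ then has quadratic form

$$
\sum_u\alpha_{k(u)}z_u^2+\sum_j\Big(z_0/\sqrt n+\sum_{u\in j}z_u\Big)^2 .
$$

This is at most $C\|z\|^2$ and at least $c\sum_uz_u^2$. Writing $z_0^2=\sum_j(z_0/\sqrt n)^2$ gives $z_0^2\le2z^{\mathsf T}\bar Qz+C\sum_uz_u^2$. So the eigenvalues of $\bar Q$, and hence of all its Schur complements, lie in $[c,C]$.

Any $\nu$ with the given pattern factorises as $\prod_v\nu(a_v\mid a_{P_v})$. By the chain rule, among all laws with this factorisation the divergence is minimised by using the conditionals $\pi(a_v\mid a_{P_v})$. The resulting law is Gaussian with the given pattern, and its divergence is

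$$
\frac12\sum_v\log(1+e_v/s_v^2).
$$

Here $s_v^2\asymp1$ is the residual variance in the regression of $a_v$ on all later parameters. If $\beta_v$ is the coefficient vector of that regression, then

$$
e_v=\min_{\operatorname{supp}\beta\subseteq P_v}\operatorname{Var}_\pi\{(\beta_v-\beta)^{\mathsf T}a\}\asymp\sum_{u\notin P_v}\beta_v(u)^2,\qquad e_v\le C .
$$

Let $\bar g_v$ be the analogue of $g_v$ for $\bar Q$. Since $\beta_v(u)=-\bar g_v(u)/\bar g_v(v)$, the minimum divergence is comparable to the sum of $\bar g_v(u)^2$ over the off-diagonal positions outside the pattern.

If $v$ precedes the intercept, then $\bar g_v=g_v$ on $S_v$. This proves the second claim.

If $v$ follows the intercept, let $H^v$ be the Schur complement of $\bar Q$ after eliminating only the *levels* before $v$. For $u\in S_v$,

$$
g_v(u)=H^v_{uv},\qquad \bar g_v(u)=H^v_{uv}-H^v_{u0}H^v_{0v}/H^v_{00}.
$$

Thus $\sum_{u\in S_v}(\bar g_v(u)-g_v(u))^2\le C(H^v_{0v})^2$. The numbers $H^v_{0v}/\sqrt{H^v_{vv}}$ are entries of the last row of the Cholesky factor of $\bar Q$ with the intercept moved last. Their squares therefore sum to at most $\bar Q_{00}=1$. The total squared discrepancy between $\bar g$ and $g$ is at most $C$, and the first claim follows. ∎

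### A.2 Cholesky columns on the tree of walks

Fix an ordering, a level $v$ and an integer $R\geq1$. The walks from $v$ form a tree, rooted at the walk of length zero. Write $|w|$ for the length of $w$, and $k(w)$ for the factor of its endpoint.

The children of $w$ come in *groups* of $K-1$, with one group for each observation through which $w$ can be continued. The root has $d_{k(v)}$ groups, and every other walk $w$ has $d_{k(w)}-1$.

Call a non-root walk *pinned* if it ends in $S_v\cup\{v\}$ or has length greater than $R$. Set $x(w)=0$ for pinned $w$. For the other non-root walks, define recursively

$$
\frac1{x(w)}=\alpha_{k(w)}+\sum_{G\text{ group of }w}\frac1{1+X_G},\qquad X_G=\sum_{w'\in G}x(w').
$$

Comparison with (1), by induction, gives two bounds:

$$
x(w)\le x_{k(w)};\qquad x(w)\ge x^{(h)}_{k(w)}\ \text{ if no extension of $w$ by $0,\dots,h-1$ steps is pinned.}\tag{3}
$$

Set $f(\text{root})=1$. For each group $G$ of $w$ and each $w'\in G$, put

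$$
s_G=\frac{f(w)}{1+X_G},\qquad f(w')=-x(w')s_G .
$$

Then $s_G=f(w)+\sum_{w'\in G}f(w')$. Finally, let $G(w)$ be the group containing $w$, and define

$$
F(w)=\alpha_{k(w)}f(w)+s_{G(w)}+\sum_{G\text{ group of }w}s_G ,
$$

omitting the middle term at the root. For non-root $w$ the definitions give

$$
F(w)=0\ \text{ if $w$ is not pinned},\qquad F(w)=s_{G(w)}\ \text{ if $w$ is pinned}.\tag{4}
$$

Let $\hat g_v(u)$ be the sum of $F(w)$ over the walks from $v$ to $u$ of length at most $R$. Let $M$ be the largest number of walks of length at most $R+1$ between two levels, which may coincide.

**Lemma 2.**

**(a)** *For $q\in(0,1]\cup\{2\}$ and $t\ge1$, we have $\sum_{|w|=t}|F(w)|^q\le C(b\theta^q)^t$.*

**(b)** *$\|g_v-\hat g_v\|^2\le C\min\{M(b\theta^2)^R,\ (b\theta)^{2R}\}$.*

**(c)** *Let $w$ have length $t\le R$, end in $S_v$, and have no interior level in $S_v\cup\{v\}$. Then $|F(w)|\ge c^t$. Suppose also that $t=O(\log n)$, that $t+\ell\le R$, and that all but $2m$ interior levels of $w$ are at distance more than $\ell$ from $S_v\cup\{v\}$. Then $|F(w)|\ge\theta^tn^{-o(1)}$.*

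**(d)** *If $K=2$ and $u\in S_v$, all non-zero terms in $\hat g_v(u)$ have the same sign.*

*The constants do not depend on $R$.*

*Proof.* (a) Let $k$ be the factor of any member of a group $G$. We claim that

$$
\sum_{w'\in G}\Big(\frac{x(w')}{1+X_G}\Big)^q\le(K-1)\theta_k^q .\tag{5}
$$

For $K=2$ this follows from (3), because $x/(1+x)$ is increasing. Now let $K\ge3$.

- If $q\le1$, concavity bounds the left side by $(K-1)^{1-q}\{X_G/(1+X_G)\}^q$, which increases with $X_G$.
- If $q=2$, the left side is at most $x_1X_G/(1+X_G)^2$, which increases with $X_G$ on $[0,1]$.

By (2) and (3), $X_G\le(K-1)x_1<1$. Substituting $(K-1)x_1$ for $X_G$ gives (5) in both cases.

Applying (5) one generation at a time gives $\sum_{|w|=t}|f(w)|^q\le C(b\theta^q)^t$. By (4), $|F(w)|$ is at most the value of $|f|$ at the parent of $w$. Each walk has boundedly many children, so (a) follows.

(b) Let $\hat h(u)$ be the sum of $f(w)$ over the walks ending at $u$. Then $\hat h(v)=1$ and $\hat h=0$ on $S_v$.

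Fix an observation $j$. Every walk ending at a level of $j$ is the parent or a member of exactly one group associated with $j$. Each such group, together with its parent, has exactly one walk ending at each level of $j$. Hence $\sum_{u\in j}\hat h(u)$ is the sum of $s_G$ over these groups, and $(Q\hat h)(u)$ is the sum of $F(w)$ over all walks ending at $u$. Therefore

$$
Q\hat h=\hat g_v+\rho,
$$

where $\rho$ collects the walks of length $R+1$.

By (4), $\hat g_v$ vanishes outside $S_v\cup\{v\}$, as does $g_v$. The vector $z=\hat h-h_v$ vanishes on $S_v\cup\{v\}$. So $z^{\mathsf T}Qz=z^{\mathsf T}\rho$, which gives $\|z\|\le C\|\rho\|$ and

$$
\|\hat g_v-g_v\|=\|Qz-\rho\|\le C\|\rho\| .
$$

Cauchy–Schwarz and (a) with $q=2$ give $\|\rho\|^2\le CM(b\theta^2)^R$. Part (a) with $q=1$ gives $\|\rho\|\le C(b\theta)^R$.

(c) By (4), $|F(w)|$ equals $(1+X_{G(w)})^{-1}$ times the product of $x(w')/(1+X_{G(w')})$ over the proper non-root prefixes $w'$ of $w$. None of these prefixes is pinned, so by (3) every factor is at least $c$.

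Under the further conditions, all but $2m$ terms of the product are at least

$$
\frac{x_k^{(\ell)}}{1+(K-1)x_k}=(1-o(1))\,\theta_k,\qquad k=k(w').
$$

When $K=2$ the two factors alternate along $w$, and when $K\ge3$ all $\theta_k$ are equal. Hence $|F(w)|\ge c^{2m+1}(1-o(1))^t\theta^t=\theta^tn^{-o(1)}$.

(d) A non-zero $F(w)$ at a pinned walk has sign $(-1)^{|w|-1}$. For $K=2$, the lengths of all walks from $v$ to $u$ have the same parity. ∎

### A.3 Long walks between the last levels

Generate a random walk by choosing the incidence $(v_0,j_1)$ uniformly and making each later choice uniformly among those allowed. Every walk of length $r$ then has probability $\asymp1/(nb^r)$.

Given $S\subset V$, call a walk of length $r$ a *bridge* if $v_0,v_r\in S$ and $v_t$ is at distance more than $\ell$ from $S$ for all $m\le t\le r-m$. Its *core* runs from its last visit to $S$ before time $m$ to its first visit to $S$ after time $r-m$. No interior level of the core lies in $S$.

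The pairs $(v_t,j_{t+1})$ form a Markov chain on the $Kn$ incidences. Let $B$ be its transition operator. In the next lemma, means, norms and inner products refer to the uniform law on incidences.

**Lemma 3.** *Suppose that every pair of factors has maximal correlation at most $\lambda_0<1$. There are $\lambda\in(0,1)$ and $C$, depending only on $\lambda_0$, such that for all $\phi,\psi\ge0$,*

$$
\langle\phi,B^t\psi\rangle\le K\,\mathbb E\phi\,\mathbb E\psi+C\lambda^t\|\phi\|\|\psi\|.\tag{6}
$$

*Moreover, let $r\asymp\log n$ be even. Uniformly over sets $S$ of $\lceil pe^{-m}\rceil$ levels, the random walk of length $r$ is a bridge with probability at least $n^{-o(1)}$.*

*Proof.* Write $B=B_2B_1$. Here $B_2$ moves to another level of the same observation, and $B_1$ moves to another observation of the same level. Both are symmetric Markov operators.

Let $P$ project onto functions of the level, and $\Pi$ onto functions of the factor. Both $B_1$ and $B_2$ commute with $\Pi$. The operator $B_1$ is the identity on the range of $P$, and has norm at most $1/2$ on its orthogonal complement. Applying the correlation assumption to each pair of factors gives $\|PB_2P\|\le\lambda_0$ on $\ker\Pi$.

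Take a unit vector $\phi\in\ker\Pi$. Put $\psi=B_2B_1\phi$, and write $\|B_1\psi\|^2=1-\delta$. For every $\chi$ we have $\|B_1\chi\|^2\le\|\chi\|^2-\frac34\|(I-P)\chi\|^2$. So both $\|(I-P)\phi\|$ and $\|(I-P)\psi\|$ are at most $2\sqrt\delta$, and

$$
\sqrt{1-\delta}\le\|PB_2P\phi\|+\tfrac12\|(I-P)\phi\|+\tfrac12\|(I-P)\psi\|\le\lambda_0+2\sqrt\delta .
$$

This bounds $\delta$ away from zero. Hence $B^2$ is a strict contraction on $\ker\Pi$, and $\|B^t(I-\Pi)\|\le C\lambda^t$. Since $\Pi\psi\le K\,\mathbb E\psi$ pointwise for $\psi\geq0$, inequality (6) follows.

Put $\varepsilon=\Pr(v_0\in S)\asymp e^{-m}$. As $r$ is even,

$$
\langle1_S,B^r\Pi1_S\rangle=\|B_2^{r/2}\Pi1_S\|^2\ge\varepsilon^2 .
$$

Therefore $\Pr(v_0,v_r\in S)\ge\varepsilon^2-C\lambda^r=(1-o(1))\varepsilon^2$.

Let $S^+$ be the set of levels within distance $\ell$ of $S$. Its probability is $\varepsilon^+\le Cb^\ell\varepsilon$. For $m\le t\le r/2$, the probability that $v_0,v_r\in S$ and $v_t\in S^+$ equals $\langle\phi,B^{r-t}1_S\rangle$, where $\phi=1_{S^+}\,(B^*)^t1_S$. This function takes values in $[0,1]$ and has mean $\langle1_S,B^t1_{S^+}\rangle$. Two applications of (6) bound the probability by

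$$
K\varepsilon\big(K\varepsilon\varepsilon^++C\lambda^m\sqrt{\varepsilon\varepsilon^+}\big)+C\lambda^{r/2}.
$$

For $r/2<t\le r-m$, the same bound follows from the expression $\langle1_S,B^t(1_{S^+}B^{r-t}1_S)\rangle$. Summing over $t$ gives at most

$$
Cr\varepsilon^2\big(b^\ell e^{-m}+b^{\ell/2}\lambda^m\big)+Cr\lambda^{r/2}=o(\varepsilon^2).
$$

The walk is therefore a bridge with probability at least $(1-o(1))\varepsilon^2=n^{-o(1)}$. ∎

### A.4 Properties of random designs

Call a walk *clean* if it repeats no vertex and each of its subwalks is the only walk of length at most $R$ between its endpoints.

**Lemma 4.** *Fix $\eta\in(0,1)$, and let $r\le R$ be integers depending on $n$ with $b^R\le n^{1-\eta}$. A random design a.a.s. has the following properties.*

1. *Every pair of factors has maximal correlation at most an absolute constant $\lambda_0<1$.*
2. *$M\le(\log n)^C$.*
3. *At most $n^{1-\eta+o(1)}b^r$ walks of length $r$ are not clean.*

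*Proof.* We use the configuration model. Give each level of factor $k$ a set of $d_k$ slots. Independently for each factor, match its $n$ slots uniformly to the observations.

Conditioning on no cell being repeated gives the random design. This event contains the event that the bipartite multigraph of the first two factors is simple. For fixed degrees, the latter has probability bounded away from zero (see [11, Section 4.1]). It therefore suffices to prove the claims in the configuration model.

*Property 1.* Fix two factors and a set of levels from each. Let $U,U'$ be the sets of observations that these cover, with sizes $s,s'$, and suppose $0<t=s+s'\le n$. In the bipartite multigraph of the two factors, the chosen levels have volume $t$ and edge boundary $|U\triangle U'|$.

Let $0<\delta\le1/3$. If $|U\triangle U'|<\delta t$, then $s,s'\le2t/3$, and so

$$N:=\binom ns\binom n{s'}\ge\Big(\frac{3n}{2t}\Big)^t.$$

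The sets $U,U'$ are independent and uniform given their sizes. The event therefore has probability at most $(en/\delta t)^{\delta t}N^{-1/2}$. There are at most $N^{1/3}$ choices for the two sets of levels, since $\binom{n/d_k}{s/d_k}^{d_k}\le\binom ns$ and $d_k\ge3$.

For a small absolute constant $\delta$, the union bound is at most

$$
\sum_{t=1}^nt\Big(\frac{en}{\delta t}\Big)^{\delta t}\Big(\frac{2t}{3n}\Big)^{t/6}\le\sum_{t=1}^nt\Big(\frac{2t}{3n}\Big)^{t/12}\longrightarrow0 .
$$

So the conductance is a.a.s. at least $\delta$. The maximal correlation is the second eigenvalue of simple random walk on this multigraph, and Cheeger's inequality bounds it by $1-\delta^2/2$.

*A first-moment estimate.* Let $H$ be a subgraph of the incidence graph. An *ear* of $H$ is a sequence of distinct edges outside $H$ that starts in $H$, passes through distinct new vertices, and ends in $H$ or at one of its own earlier vertices. We only consider ears with at most $2R+2$ edges.

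Condition on the matches that form a given $H$ with $O(\log n)$ edges. An ear is specified by its starting vertex and by the factor or slot through which it leaves each vertex. There are $O(b^R\log n)$ such specifications. Following one of them reveals the matches one at a time, and the last match hits a vertex already seen with conditional probability $O(\log n/n)$. The expected number of ears is therefore $O(b^R\log^2n/n)$.

Now fix $J$. Start from a path with at most $2R+2$ edges, and add $J$ ears in succession. The expected number of subgraphs that can be built in this way is

$$
O\big(nb^R\,(b^R\log^2n/n)^J\big).\tag{7}
$$

*Property 2.* Let $H_{uv}$ be the union of the walks of length at most $R+1$ from $v$ to $u$. If it is non-empty, it can be built from a shortest path by adding ears. Indeed, suppose one of these walks has an edge outside the current subgraph. Follow it from the first such edge until it returns to the subgraph or meets itself. This gives an ear, because the walk does not backtrack.

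By (7) with $J=\lceil3/\eta\rceil$, a.a.s. every $H_{uv}$ needs fewer than $J$ ears. It therefore has $O(\log n)$ vertices.

Next apply (7) with $J=2$ and with $R_0=\lfloor\frac14\log_bn\rfloor$ in place of $R$. A.a.s., the union of the walks of length at most $R_0$ between any two levels contains at most one cycle. Such a walk is then determined by its winding around that cycle, so there are $O(\log n)$ of them.

Any walk of length at most $R+1$ from $v$ to $u$ splits into at most five pieces of length at most $R_0$, with cut points in $H_{uv}$. Hence $M=O(\log^9n)$.

*Property 3.* By the same exposure argument, the expected number of walks of length $r$ that repeat a vertex is $O(b^r\log^2n)$. Any other walk that is not clean has an ear. The expected number of these is $O(nb^r\cdot n^{-\eta}\log^2n)$. Markov's inequality completes the proof. ∎

### A.5 Proofs of the main results

We repeatedly use the identity $b\theta^2=b^{-\kappa}$.

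**Proof of Theorem 1.** *Upper bound.* Take any ordering with the intercept last. Let $P_v$ consist of the intercept and the later levels within distance $R$ of $v$. The size is at most $Cnb^R$, so we can keep it below $n^{1+\sigma}$ with $b^R\asymp n^\sigma$.

The function $\hat g_v$ vanishes on $S_v\setminus P_v$. By Lemma 2(b) and Lemma 4, a.a.s.

$$
\Delta\le CnM(b\theta^2)^R\le n^{1-\kappa\sigma+o(1)}.
$$

Lemma 1 gives the upper bound.

*Lower bound.* Fix $\eta>0$ with $\sigma+3\eta<1$ and $\kappa(\sigma+\eta)<1$. Choose an even integer $r$ and an integer $R$ with

$$
b^r\asymp n^{\sigma+\eta},\qquad b^R\asymp n^{\sigma+2\eta}.
$$

We work on the event of Lemma 4, which depends only on the design. Take any ordering and any pattern of size at most $n^{1+\sigma}$. Let $S$ consist of the last $\lceil pe^{-m}\rceil$ levels.

By Lemma 3 there are at least $n^{1-o(1)}b^r$ bridges. By Lemma 4, all but a vanishing fraction of them are clean. A given core belongs to at most $Cmb^{2m}=n^{o(1)}$ bridges, and the core of a clean bridge is determined by its endpoints. These endpoints therefore form at least

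$$
n^{1-o(1)}b^r=n^{1+\sigma+\eta-o(1)}
$$

distinct unordered pairs of distinct levels. Removing the at most $n^{1+\sigma}$ pairs in the pattern does not change this estimate.

Let $\mathcal G$ be the set of remaining pairs, each written as $(v,u)$ with $v$ before $u$. For $(v,u)\in\mathcal G$ we have $u\in S_v\setminus P_v$ and $S_v\cup\{v\}\subseteq S$.

The core, traversed from $v$ to $u$, is the only walk contributing to $\hat g_v(u)$. It satisfies all the conditions of Lemma 2(c), so $|\hat g_v(u)|\ge\theta^rn^{-o(1)}$. Thus

$$
\sum_{(v,u)\in\mathcal G}\hat g_v(u)^2\ge n^{1-o(1)}(b\theta^2)^r=n^{1-\kappa(\sigma+\eta)-o(1)}.
$$

On the other hand, Lemma 2(b) and Lemma 4 give

$$
\sum_v\|g_v-\hat g_v\|^2\le n^{1-\kappa(\sigma+2\eta)+o(1)},
$$

which is of smaller order. The triangle inequality gives $\Delta\ge n^{1-\kappa(\sigma+\eta)-o(1)}$, uniformly over orderings and patterns. This tends to infinity, so by Lemma 1 the same bound holds for $\mathcal E(n^{1+\sigma})$. Since $\eta$ can be arbitrarily small, the result follows. ∎

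**Proof of Corollary 1.** The exact factor has size $O(n^2)$. If $\kappa>1$ and $1/\kappa<\sigma<1$, Theorem 1 gives $\mathcal E(n^{1+\sigma})\to0$ in probability. Pinsker's inequality then gives the upper bound.

For the lower bound, suppose $\|\pi-\nu\|_{\rm TV}\le\epsilon$. Let $\zeta_i$ be the eigenvalues of $LL^{\mathsf T}\operatorname{Cov}_\pi(a)$. The formula for the Hellinger affinity of two Gaussians gives

$$
1-\epsilon\le\int\sqrt{\pi\nu}\le\prod_i\Big(\frac{2\sqrt{\zeta_i}}{1+\zeta_i}\Big)^{1/2}.
$$

So the non-negative numbers $\log\{(1+\zeta_i)/(2\sqrt{\zeta_i})\}$ sum to at most $-2\log(1-\epsilon)$. In particular, all $\zeta_i$ lie in a compact subinterval of $(0,\infty)$ that depends only on $\epsilon$. On that interval,

$$
\zeta-1-\log\zeta\le C_\epsilon\log\frac{1+\zeta}{2\sqrt\zeta}.
$$

Replace $\mu$ by the posterior mean. The divergence becomes $\frac12\sum_i(\zeta_i-1-\log\zeta_i)$, which is therefore bounded in terms of $\epsilon$. For every design, this proves

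$$
\mathcal E(\mathrm{Size}(\epsilon))\le C'_\epsilon .\tag{8}
$$

By Theorem 1, $\mathcal E(n^{1+\sigma})\to\infty$ in probability for every $0<\sigma<\min\{1,1/\kappa\}$. Hence $\mathrm{Size}(\epsilon)>n^{1+\sigma}$ a.a.s. The remaining statements follow from Proposition 1. ∎

**Proof of Theorem 2.** Take any ordering with the intercept last. Since $\kappa>1$, we have $b\theta<1$. Lemma 2(b) therefore shows that $\hat g_v\to g_v$ as $R\to\infty$, for every balanced design.

Fix $q$ with $2/(1+\kappa)<q\le1$, so that $b\theta^q<1$. Subadditivity of $t\mapsto t^q$ and Lemma 2(a) give

$$
\sum_{u\in S_v}|g_v(u)|^q\le C\sum_{t\ge1}(b\theta^q)^t\le C_q .
$$

Let $P_v$ consist of the intercept and the positions of the $s$ largest values of $|g_v|$ on $S_v$, or all of $S_v$ if it has fewer elements. Every omitted entry satisfies $|g_v(u)|^q\le C_q/s$, so $\Delta\le C'_q\,n\,s^{1-2/q}$.

Take $s\asymp n^\sigma$ so that the size is at most $n^{1+\sigma}$, and apply Lemma 1. Letting $q$ decrease to $2/(1+\kappa)$ proves the first claim.

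For the second claim, the upper bound follows from Pinsker's inequality when $\kappa>1$, and from the exact factor otherwise. The lower bound is Corollary 1. ∎

**Proof of Theorem 3.** Lemma 3 applies, with $\lambda$ depending only on $T$. Let $0<\sigma<1$, and choose an even $r$ with $\lambda^r\asymp n^{-\sigma}$. Take any ordering and any pattern of size at most $n^{1+\sigma}$. Let $S$ consist of the last $\lceil pe^{-m}\rceil$ levels.

Call two levels *linked* if they coincide or form a pair in the pattern. Let $E$ be the set of ordered pairs $(u,u')$ such that some level within distance $m$ of $u$ is linked to some level within distance $m$ of $u'$. Then $|E|\le n^{1+\sigma+o(1)}$.

Write $E_u=\{u':(u,u')\in E\}$. By (6) and Cauchy–Schwarz,

$$
\Pr\{(v_0,v_r)\in E\}\le C\sum_u\Big(\frac{|E_u|}{n^2}+\frac{\lambda^r\sqrt{|E_u|}}n\Big)\le n^{\sigma-1+o(1)}+n^{-\sigma/2+o(1)}.
$$

By Lemma 3, the bridges with $(v_0,v_r)\notin E$ still have total probability at least $n^{-o(1)}$. They therefore start from at least $n^{1-o(1)}$ distinct levels.

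Each core starts within distance $m$ of the start of its bridge. So the endpoints of these cores form at least $n^{1-o(1)}$ distinct pairs. By the definition of $E$, none of these pairs is linked.

Take such a pair, with $v$ before $u$. Parts (c) and (d) of Lemma 2 give $|\hat g_v(u)|\ge c^r$ for every $R\ge r$. Since $K=2$, we have $b\theta<1$, so letting $R\to\infty$ in Lemma 2(b) gives $|g_v(u)|\ge c^r$. Hence

$$
\Delta\ge n^{1-o(1)}c^{2r}\ge n^{1-C_0\sigma-o(1)},\qquad C_0=\max\Big\{1,\frac{2\log(1/c)}{\log(1/\lambda)}\Big\}.
$$

For $\sigma<1/C_0$, Lemma 1 gives the bound on $\mathcal E$, and (8) then gives the bound on $\mathrm{Size}(\epsilon)$. ∎
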